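# Worst-case and Smoothed Analysis of Multi-view ICP

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of iterations of the Iterative Closest Point (`ICP`) algorithm when it aligns many scans at once by minimizing squared point-to-point distances. We show that it can take $2^{\Omega((n/\log n)^{1/3})}$ iterations on $n$ points, even on the line. We then show that its smoothed complexity under rigid motions is polynomial in every fixed dimension $d\ge2$, for any number of scans and any pattern of overlaps. This bound assumes that each control point is matched into a single scan and is not itself a target. A high-probability version allows inexact pose solvers. For translations, we also obtain a high-probability bound when control points serve as targets and are matched into boundedly many scans. The main proof uses no formula for the optimal poses. It rests on a reciprocity identity and an algebraic volume bound.

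## 1. Introduction

Does `ICP` remain fast when it must align thousands of scans rather than two? Existing theory treats a pair of point sets. In fixed dimension, that case is polynomial even without noise, because there are few nearest neighbor assignments [7]. Arthur and Vassilvitskii [2] showed for translations that the exponent must grow with the dimension, and that this growth disappears in the smoothed model of Spielman and Teng [15].

In many applications, however, the dimension is two or three, and the large quantity is the number $k$ of scans. Examples include digitizing a statue [11, 14] and building a map from range readings [12]. Here the poses of all scans must be made consistent together, and counting assignments gives only $n^{O(k)}$. We show that the worst case really is superpolynomial, and that a small perturbation restores a polynomial bound.

### 1.1. Multi-view `ICP`

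The algorithm of Besl and McKay [4] has several extensions to many scans [3, 12, 14]. We consider the following one. For each overlapping pair of scans, some *control points* are chosen in one scan and matched to their nearest *target points* in the other. All scans are then moved simultaneously to minimize the total squared distance between matched points. These two operations alternate until the matching stops changing. The motions are either translations or rigid motions.

Except in Theorem 1.4, each control point is used for one pair only and is withheld from the targets of its own scan. We also allow fixed links between scans. The model therefore includes fitting an articulated body, made of rigid parts with elastic joints, to a point cloud. In that application the restriction on control points holds automatically.

**Theorem 1.1** (Lower bound). *For every fixed $d\ge1$, there are instances with $n$ points in $\mathbb R^d$ on which multi-view `ICP` takes $2^{\Omega((n/\log n)^{1/3})}$ iterations, under both translations and rigid motions.*

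For the upper bounds, an adversary places the points in the unit ball. Each point then receives independent Gaussian noise of standard deviation $\sigma\le1$ in each coordinate. The starting poses may be chosen after the perturbation.

**Theorem 1.2** (Smoothed complexity). *Fix $d\ge2$. Under translations or rigid motions, the expected number of iterations of multi-view `ICP` is $(n/\sigma)^{O(1)}$. The exponent depends only on $d$, and not on the number of scans or their overlaps.*

With rotations, the optimal poses are the solution of a nonconvex problem that implementations solve only locally. Our proof tolerates this. Call a pose update *$\kappa$-descending*, for $0<\kappa\le1$, if it lowers the cost by at least $\kappa$ times the squared norm of the gradient, whether the gradient is measured before or after the update. A single suitably short gradient step has this property.

**Theorem 1.3** (Inexact solvers). *Fix $d\ge1$. Suppose the starting translations have norm at most $2$ and every pose update is $\kappa$-descending. With probability at least $1-p$, the matching changes at most $\kappa^{-1}(n/(\sigma p))^{O(1)}$ times.*

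For translations, the setting of [2, 7], the restriction on control points can be relaxed.

**Theorem 1.4** (Reused points). *Fix $d$ and $\Delta$. Suppose every point is a target and is also matched into at most $\Delta$ other scans. Under translations, multi-view `ICP` with exact updates stops within $(n/(\sigma p))^{O(1)}$ iterations with probability at least $1-p$. The exponent depends only on $d$ and $\Delta$.*

### 1.2. Earlier work and our approach

The closest results concern `k-means`, which also has $k$ moving objects. Its smoothed bound of $n^{O(k)}$ from [2] was improved by Manthey and Röglin [13] and made polynomial by Arthur, Manthey and Röglin [1]. From [2] we take the plan of bounding the potential drop from below. From [1] we take a union bound over only those points that change their assignment. We know of no earlier polynomial bound for multi-view `ICP` with unbounded $k$.

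The analyses above use the fact that the optimal parameters are averages of data points. Optimal poses of many rigid scans are coupled through the whole overlap graph, and they may be nonunique or badly conditioned. We avoid estimating them.

Instead, we regard the matches that change in a slow iteration as forces in near equilibrium. We show that the data cannot vary freely while this equilibrium persists and all the changing matches remain tied. The reason is the symmetry of a Hessian, known in mechanics as Maxwell–Betti reciprocity. A volume bound in the spirit of Yomdin's quantitative Sard theorem [16] turns this infinitesimal statement into a probability that is exponentially small in the number of changes.

## 2. Preliminaries

Scan $i$ has a set $\mathcal B_i\subset\mathbb R^d$ of target points. Each control point $a$ belongs to a scan $i(a)$ and is matched into a nonempty set $\mathcal B_{j(a)}$, where $j(a)\ne i(a)$. Control and target points together are the *data points*, and no data point plays both roles.

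A *link* is a fixed pair of points $p,p'$ in scans $i,j$. Its endpoints are data points or arbitrary points of the unit ball. Let $n\ge2$ bound the total number of data points, links and scans.

Let $\Gamma$ be the group of translations or of rigid motions, and put $h=\dim\Gamma$. A pose is a map $g_i(x)=R_ix+t_i$ in $\Gamma$. For a matching $\nu$ and poses $g=(g_1,\dots,g_k)$, the cost is
$$\phi_\nu(g)=\sum_a\|g_{i(a)}a-g_{j(a)}\nu(a)\|^2+\sum_{\text{links}}\|g_ip-g_jp'\|^2 .$$
The algorithm works as follows.

1. Start from arbitrary poses $g$.
2. Match each $a$ to a nearest target under $g$, keeping its current partner if that is one of the nearest.
3. If the matching $\nu$ is unchanged, stop. Otherwise replace $g$ by any minimizer of $\phi_\nu$ and return to Step 2.

An *iteration* consists of Steps 2 and 3, and the *potential* is the current cost. Every change of matching lowers the potential strictly. Hence no matching recurs, and there are at most $n^n$ iterations. In Theorem 1.3, Step 3 is replaced by a $\kappa$-descending update and the process continues indefinitely.

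A *twist* is a tuple $\zeta$ of maps $\zeta_i(x)=\Omega_ix+v_i$, where $\Omega_i$ is skew-symmetric, and is zero in the case of translations. It moves $g_i$ along the curve $g_i\exp(s\zeta_i)$. We write $D_\zeta$ for the derivative along this motion. Gradients are taken with respect to the Euclidean norm on the entries of $\zeta$.

## 3. Lower bounds for multi-view `ICP`

We first build a slow threshold network and then realize it with scans. Exponential runs of symmetric threshold networks are classical [8]. We need one with a dominant diagonal, which we obtain by adapting the Reset Widget of [2].

### 3.1. A slow threshold network

Fix $\epsilon>0$. A *network* has units $u$ with forces $f_u>0$ and thresholds $\vartheta_u$. It also has a matrix $G=I+\epsilon J$, where $J$ is symmetric, has zero diagonal, and has entries in $\{0,\pm1\}$.

In a state $s$ with entries in $\{0,1\}$, unit $u$ receives the input $\sum_vG_{uv}f_vs_v$. It is on in the next state exactly when this input exceeds $\vartheta_u$. A run starts with all units off. It is *strict* if no input ever equals its threshold.

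**Lemma 3.1.** *For every $\ell\ge0$, some network with $4\ell+1$ units has a strict run that takes at least $2^\ell$ steps to reach a fixed point.*

*Proof.* For $\ell=0$, use one unit with a negative threshold. Now suppose a network first reaches its fixed point $s^*$ at time $T$, and let $F$ be the sum of its forces. We add four units. Entries of $J$ not specified below are zero.

- The *detector* $p$ has $J_{pu}=2s^*_u-1$ for each old unit $u$. Its input from the old units is uniquely maximized at $s^*$, and we put its threshold strictly between the two largest values of that input. We choose $f_p$ so small that it changes no comparison in the old run.
- The *amplifier* $p'$ has $J_{pp'}=1$, threshold $\epsilon f_p/2$, and force $4F$.
- The *reset* $r$ has $J_{p'r}=1$, $J_{ru}=-1$ for each old $u$, and threshold $2\epsilon F$.
- The *release* $r'$ has $J_{rr'}=1$, $J_{r'u}=1$ for each old $u$, and threshold $2\epsilon F$.

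Take $f_r=f_{r'}\ge4F$ so large that all old units turn off whenever $r$ is on and $r'$ is off.

The units $p,p',r,r'$ turn on at times $T+1,T+2,T+3,T+4$, respectively, and stay on. In particular, $p'$ keeps $p$ on once the old units leave $s^*$. At time $T+4$ all old units are off. From then on the effects of $r$ and $r'$ on them cancel, so the old run is repeated. The new run is strict and has length $2T+4$. □

### 3.2. Springs and switches

Take the network of Lemma 3.1 with $w=4\ell+1$ units and $\epsilon=1/(4w)$. Put $c=3(w+1)$ and $L=cG^{-1}$. The absolute row sums of $G^{-1}-I$ are at most $1/3$, so
$$L_{uu}-\sum_{v\ne u}|L_{uv}|\ge 2w+2 .$$

We begin with translations along the first axis. A *spring* of stiffness $\beta$ between two scans is a term $\beta(t_i-t_j)^2$ in the cost. We use a ground scan, held at the origin, and two scans $u^+,u^-$ for each unit. As in Gremban's reduction [9], the two copies let us realize matrix entries of both signs. Add the following springs.

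- For $u\neq v$, join $u^+$ to $v^+$, and $u^-$ to $v^-$, with stiffness $1+\max(0,-L_{uv})$.
- For $u\ne v$, join $u^+$ to $v^-$, and $u^-$ to $v^+$, with stiffness $1+\max(0,L_{uv})$.
- Join each $u^\pm$ to the ground with stiffness $L_{uu}-1-\sum_{v\ne u}(2+|L_{uv}|)\ge3$.

For each $u^\pm$, give the ground its own control point $a$ on the first axis. Give $u^\pm$ the two targets $a\mp(\alpha_u+cf_us)e_1$, for $s=0,1$. Here $\alpha$ is the solution of
$$(I-G/c)\alpha=\vartheta-cf/2,$$
which exists because $\|G\|<c$.

Suppose both copies of each unit $u$ use target $s_u$. By symmetry the optimal translations are $t_{u^\pm}=\pm x_u$, and stationarity gives $(Lx)_u=\alpha_u+cf_us_u$. Thus
$$x_u=(G\alpha)_u/c+\sum_vG_{uv}f_vs_v .$$
Both copies next choose target $1$ exactly when $x_u>\alpha_u+cf_u/2$. By the choice of $\alpha$, this is the update rule of the network. Started from the optimal poses for $s=0$, the algorithm therefore follows the long run.

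### 3.3. Putting it together

*Proof of Theorem 1.1.* It remains to build the springs from ordinary matches and to control the rotations.

Kenyon [10] showed that a $p\times q$ rectangle, with coprime integers $q>p$, can be tiled by $q/p+O(1+\log p)$ squares. A tiling by squares gives a network of unit resistors, one per square, whose effective conductance is the ratio of the sides [5]. Springs combine in the same way as conductances.

Our stiffnesses are rationals between $1$ and $O(w)$ with $O(w\log w)$ bits. Each spring can therefore be replaced exactly by $O(w\log w)$ *basic springs* of stiffness $2d$, using auxiliary scans as the inner nodes. This gives $O(w^3\log w)$ basic springs in total.

Let $\Lambda$ be large, and suppose the $q$-th basic spring joins scans $i$ and $j$. Give scan $i$ the $2d$ control points $\pm q\Lambda e_1,\dots,\pm q\Lambda e_d$, and give scan $j$ targets at the same coordinates. Matching corresponding points costs
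$$2d\|t_i-t_j\|^2+2q^2\Lambda^2\|R_i-R_j\|_F^2 .$$
The translations that occur in the run do not depend on $\Lambda$. For large $\Lambda$, every control point therefore chooses one of its intended targets. This proves the theorem for translations.

For rigid motions, fix a state $s$, hold the ground at the identity, and let $t^*$ be the optimal translations when all $R_i=I$. The cost is a convex quadratic in the entries of $(R,t)$. The points of the ground's two-target matches lie on the first axis. Expanding about $(I,t^*)$ therefore gives
$$\phi(R,t)\ge\phi(I,t^*)+\sum_i\beta_i\,e_1\cdot(R_i-I)e_1+2\Lambda^2\sum_{\text{basic springs}}\|R_i-R_j\|_F^2,$$
with coefficients $\beta_i$ independent of $\Lambda$.

Now $e_1\cdot(R_i-I)e_1=-\frac12\|(R_i-I)e_1\|^2$, and the springs connect every scan to the ground. For large $\Lambda$, the last sum dominates and $(I,t^*)$ is the unique minimizer. The same run of at least $2^\ell$ iterations thus occurs under rigid motions, on $O(\ell^3\log\ell)$ points. □

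## 4. A smoothed upper bound for multi-view `ICP`

From now on, constants may depend on $d$. Let $N\ge Cn/\sigma$ be a parameter, where $C$ is a large constant. We write $x\lesssim y$ for $x\le N^{O(1)}y$. Put
$$\theta=N^{-A},\qquad \delta=\theta\gamma,$$
where $\gamma\in(0,1]$ is a second parameter and $A$ is a large constant chosen last. Hidden exponents never depend on $A$.

Let $\mu$ be the least distance between two targets of the same scan, or $\infty$ if there is no such pair. The data is *regular* if all data points have norm at most $N$ and $\mu\ge\gamma$.

We use three facts about a perturbed point. It lies in a given ball of radius $r$ with probability at most $(r/\sigma)^d$. It lies in a given slab of width $r$ with probability at most $r/\sigma$. Its norm exceeds $N-2$ with probability at most $e^{-N}$.

### 4.1. Critical steps

A *switch* $e=(a,b,b')$ records that the control point $a$ changes its partner from $b$ to $b'$. Write $i=i(a)$, $j=j(a)$, $f=b'-b$ and $y=g_j^{-1}g_ia$. We call $i$ the *source scan* and $j$ the *target scan* of $e$. The *gain* of the switch is
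$$\tau_e(g)=\tfrac12\big(\|y-b\|^2-\|y-b'\|^2\big)=y\cdot f+\tfrac12\big(\|b\|^2-\|b'\|^2\big).$$
Differentiating along a twist gives
$$D_\zeta\tau_e=\zeta_i(a)\cdot R_i^{\mathsf T}R_jf-\zeta_j(y)\cdot f. \tag{1}$$

A *step* $S$ is a nonempty set of switches with distinct control points. Put $W_S=\sum_{e\in S}\tau_e$. If $S$ takes the matching $\nu$ to $\nu'$, then $\phi_\nu-\phi_{\nu'}=2W_S$. All other matches and all links cancel in this difference.

**Definition 4.1.** *A step $S$ is **critical** if there are poses $g$ such that $\|\nabla W_S(g)\|\le\delta$ and, for every $e\in S$, we have $|\tau_e(g)|\le\delta$ and $\|g_ia-g_jb\|\le N^2$.*

For regular data, we may take the witnessing translations to have norm $\lesssim1$. Indeed, consider the graph on the scans whose edges are the switches. Translating a whole component changes none of the quantities in the definition, and adjacent translations differ by at most $N^2+2N$.

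**Lemma 4.2.** *For regular data, the potential after the first iteration is at most $N^4$. There is an $\varepsilon\gtrsim\delta^2$ such that every later iteration that changes the matching either lowers the potential by more than $\varepsilon$ or performs a critical step.*

*Proof.* The identity poses cost at most $n(2N)^2\le N^4$, which proves the first claim.

Suppose an iteration starts at $g$, changes $\nu$ to $\nu'$, and lowers the potential by at most $\varepsilon$. The gains at $g$ are positive and sum to at most $\varepsilon/2$. The distance condition follows from $\phi_\nu(g)\le N^4$.

We have $\nabla\phi_\nu(g)=0$, and $\phi_{\nu'}(g)$ is within $\varepsilon$ of the minimum of $\phi_{\nu'}$. Along any unit twist, for $|s|\le1$, the first two derivatives of $\phi_{\nu'}$ are $\lesssim1$. Moving against the gradient therefore shows that $\|\nabla\phi_{\nu'}(g)\|^2\lesssim\varepsilon$. A suitable $\varepsilon=\delta^2N^{-O(1)}$ makes the step critical. □

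There are at most $n^{3m}$ steps with $m$ switches. It will suffice to show that each is critical with probability $N^{O(m)}\theta^{\Omega(m)}$.

### 4.2. A volume bound

The next lemma bounds the volume of a projection using only tangent spaces. What matters for us is that its constant is singly exponential in the number of variables.

**Lemma 4.3.** *Let $Z\subset[-L,L]^s$ be a compact manifold defined by polynomials $P_1,\dots,P_q$ of degree at most $D$, whose gradients are independent on $Z$. Let $\pi$ be the projection onto the first $M$ coordinates. Suppose that at every $z\in Z$, at least $r$ of the $M$ singular values of $\pi:T_zZ\to\mathbb R^M$ are at most $\rho\le1$. Then*
$$\operatorname{vol}_M(\pi Z)\le\rho^r\,2^sD^{2s}(2L)^M .$$

*Proof.* Write $z=(x,y)$ with $x\in\mathbb R^M$. By Sard's theorem, almost every $x$ is a regular value of $\pi|_Z$. For such an $x$, almost every linear function $\ell\cdot y$ has only nondegenerate critical points on the fiber over $x$. By Fubini's theorem, we can fix one $\ell$ that works for almost every $x$.

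Consider the Lagrange system in the unknowns $(x,y,\xi)$,
$$P_1(x,y)=\dots=P_q(x,y)=0,\qquad \ell=\sum_i\xi_i\nabla_yP_i(x,y).$$
Let $\Sigma$ be the set of solutions at which the Jacobian with respect to $(y,\xi)$ is nonsingular. It is an $M$-dimensional manifold with local coordinates $x$. The function $\ell\cdot y$ attains a minimum on every nonempty fiber, so $\Sigma$ covers almost all of $\pi Z$.

On $\Sigma$, let $E=\partial z/\partial x$. Its columns span an $M$-dimensional subspace of $T_zZ$. On this subspace $\pi$ has determinant $\det(E^{\mathsf T}E)^{-1/2}$ in absolute value. Restricting a map cannot increase its singular values, and those of $\pi$ are at most $1$. The Cauchy–Binet formula now gives
$$1\le\rho^r\det(E^{\mathsf T}E)^{1/2}\le\rho^r\sum_{|I|=M}|\det E_I|,$$
where $E_I$ consists of the rows indexed by $I$.

Fix $I$ and a value of $z_I$. The points of $\Sigma$ with this value and with $\det E_I\ne0$ are nonsingular solutions of a square system of at most $2s$ equations of degree at most $D$. By Bézout's theorem there are at most $D^{2s}$ of them. The area formula then gives
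$$\int_\Sigma|\det E_I|\,dx\le D^{2s}(2L)^M .$$
Since $\operatorname{vol}_M(\pi Z)\le\int_\Sigma dx$, summing over $I$ completes the proof. □

### 4.3. Reciprocity

To bound the expectation, we will need to treat several steps at once and to condition on two points. A *system* is a list of steps, each with its own copy of the pose variables. We allow two targets of one scan to be *frozen* at arbitrary positions of norm at most $N$. Probabilities are then taken over the remaining points.

Fix a system with $m$ switches in total. Let $X\in\mathbb R^M$ list the coordinates of the unfrozen data points that occur in it. Let $g$ list the poses that occur, of which there are at most $2m$. Let $\tau(X,g)\in\mathbb R^m$ be the vector of gains, let $W$ be their sum, and put $\eta=\nabla_gW$.

We write $\tau_X,\eta_X$ for the derivatives with respect to $X$, and $\tau_g,\eta_g$ for the derivatives along twists. Thus $\eta=\tau_g^{\mathsf T}\mathbf 1$.

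We encode criticality by a manifold $Z$ with $O(m)$ coordinates $(X,g,\hat\tau,\hat\eta,z,w)$, where $z\in\mathbb R^m$ and $w\in\mathbb R$. Its equations are
$$\delta\hat\tau=\tau(X,g),\qquad\delta\hat\eta=\eta(X,g),\qquad z_e\|f_e\|^2=\gamma^2\quad\text{for all }e,$$
together with $R_i^{\mathsf T}R_i=I$ when rotations are allowed. A final equation requires the squares of all coordinates to sum to $L^2$.

These equations have bounded degree. Apart from the last, their gradients are clearly independent. By Sard's theorem, the last preserves independence for almost every $L$. We choose such an $L\lesssim1$, large enough that every regular $X$ for which all the steps are critical lies in the projection of $Z$. The variable $w$ takes up the slack.

Everywhere on $Z$, all coordinates are $\lesssim1$, and
$$\|\eta\|\lesssim\delta,\qquad\|f_e\|\gtrsim\gamma. \tag{2}$$

**Definition 4.4.** *A **probe** at a point of $Z$ is a subspace $\mathcal L\subset\mathbb R^m$ with linear maps $u,v:\mathcal L\to\mathbb R^M$ such that, for every unit vector $\lambda\in\mathcal L$,*
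$$\|u(\lambda)\|\lesssim1,\qquad\|\eta_Xu(\lambda)-\tau_g^{\mathsf T}\lambda\|\lesssim\delta,$$
$$\|v(\lambda)\|\lesssim1/\gamma,\qquad\eta_Xv(\lambda)=0,\qquad\lambda\cdot\tau_Xv(\lambda)=1 .$$

The variation $u(\lambda)$ acts like reweighting the force of each switch $e$ by $\lambda_e$. The variation $v(\lambda)$ changes the gains while leaving the forces alone. The next proof shows that the poses cannot compensate for both.

**Proposition 4.5.** *Suppose every point of $Z$ has a probe of dimension at least $r$. Then the probability that the data is regular and all steps of the system are critical is at most $N^{O(m)}\theta^{r/6}$.*

*Proof.* Put $\rho=\theta^{1/3}$. We claim that at every point of $Z$, the projection of the tangent space to $X$ has at least $r/2$ singular values that are at most $\rho$. Given the claim, Lemma 4.3 bounds the volume of the projection by $N^{O(m)}\theta^{r/6}$. The density of $X$ is at most $\sigma^{-M}=N^{O(m)}$, so the proposition follows.

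Suppose the claim fails. Then there is a subspace $U\subset\mathbb R^M$ of codimension less than $r/2$ such that every $x\in U$ lifts to a tangent vector of norm at most $\|x\|/\rho$. The pose component of the lift is a twist $\zeta$. Differentiating the equations of $Z$ gives
$$\|\zeta\|\lesssim\frac{\|x\|}{\rho},\qquad\|\eta_Xx+\eta_g\zeta\|\le\frac{\delta\|x\|}{\rho},\qquad\|\tau_Xx+\tau_g\zeta\|\le\frac{\delta\|x\|}{\rho}.$$

Requiring both $u(\lambda)\in U$ and $v(\lambda)\in U$ imposes fewer than $r$ linear conditions. Some unit vector $\lambda\in\mathcal L$ therefore satisfies both. Let $\zeta$ and $\zeta'$ be the twists in the lifts of $u(\lambda)$ and $v(\lambda)$. Then $\|\zeta\|\lesssim1/\rho$ and $\|\zeta'\|\lesssim1/(\gamma\rho)$, and
$$\|\tau_g^{\mathsf T}\lambda+\eta_g\zeta\|\lesssim\frac\delta\rho,\qquad\|\eta_g\zeta'\|\lesssim\frac\theta\rho,\qquad|1+\lambda\cdot\tau_g\zeta'|\lesssim\frac\theta\rho. \tag{3}$$

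The matrix $\eta_g$ is nearly symmetric. Indeed,
$$\zeta'\cdot\eta_g\zeta-\zeta\cdot\eta_g\zeta'=D_\zeta D_{\zeta'}W-D_{\zeta'}D_\zeta W=\eta\cdot[\zeta,\zeta'],$$
and by (2) this has magnitude $\lesssim\theta/\rho^2$. Combining this with (3), we obtain
$$1\;\approx\;-\zeta'\cdot\tau_g^{\mathsf T}\lambda\;\approx\;\zeta'\cdot\eta_g\zeta\;\approx\;\zeta\cdot\eta_g\zeta'\;\approx\;0,$$
where each error is $\lesssim\theta/\rho^2=\theta^{1/3}$. This is impossible for large $A$. □

### 4.4. Constructing probes

The map $v$ will always come from the following variation of a control point.

**Lemma 4.6** (Sliding). *Suppose the control point $a$ occurs in only one switch $e$ of the system. Move it with velocity $R_i^{\mathsf T}R_jf/\|f\|^2$, keeping the poses and all other points fixed. Then $\tau_e$ increases at unit rate, while $\eta$ and all other gains are unchanged. The velocity has norm $\lesssim1/\gamma$.*

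*Proof.* The point $y$ moves with velocity $f/\|f\|^2$, so $\tau_e$ increases at unit rate. Since $x\cdot\Omega x=0$ for skew-symmetric $\Omega$, neither term of (1) changes. The point $a$ is not a target, so it affects no other switch. The norm bound follows from (2). □

**Proposition 4.7.** *A fixed step with $m$ switches is critical, with regular data, with probability at most $N^{O(m)}\theta^{r/6}$. Here $r=m/(h+1)^2$ if no points are frozen, and $r=m/(h+1)^2-1$ otherwise.*

*Proof.* The control points of a step are distinct. Let $v(\lambda)$ slide the control point of each switch $e$ at rate $\lambda_e$. Then $\tau_Xv(\lambda)=\lambda$ and $\eta_Xv(\lambda)=0$, as required.

It remains to find $\mathcal L$ and $u$. Let $V$ be the number of target scans of the step.

**Case 1: $V\ge m/(h+1)^2$.** Let $\mathcal L$ consist of the vectors $\lambda$ that take a common value $\lambda^{(j)}$ on all switches with target scan $j$. If some points are frozen, require this value to be zero for their scan.

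Let $u(\lambda)$ dilate the targets of each scan $j$, so that a target $b$ has velocity $\lambda^{(j)}b$. Then $f_e$ has velocity $\lambda_ef_e$. Expression (1) is linear in $f$ and depends on the targets in no other way. Hence $\eta_Xu(\lambda)=\tau_g^{\mathsf T}\lambda$, and we have a probe of dimension at least $r$.

**Case 2: $V<m/(h+1)^2$.** We take $u=0$ and look for a large subspace on which $\tau_g^{\mathsf T}$ nearly vanishes.

Split $\mathbb R^m$ as $\bigoplus_i\mathbb R^{m_i}$ according to the source scan of each switch. The vector $\tau_g^{\mathsf T}\lambda$ has a block of $h$ coordinates for each scan. If scan $i$ is not a target scan, its block depends only on the component of $\lambda$ in $\mathbb R^{m_i}$. For each source scan $i$, choose $\mathcal L_i\subset\mathbb R^{m_i}$ as follows.

- If $i$ is also a target scan, take all of $\mathbb R^{m_i}$.
- If it is not, and $m_i>h$, take the kernel of its block. This has dimension at least $m_i-h$.
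- Otherwise take the span of the all-ones vector. The block maps this vector to the corresponding block of $\eta$, which has norm $\lesssim\delta$.

In every case, $\dim\mathcal L_i\ge m_i/(h+1)$.

Let $\mathcal L$ be the subspace of $\bigoplus_i\mathcal L_i$ on which the blocks of all $V$ target scans vanish. Then $\|\tau_g^{\mathsf T}\lambda\|\lesssim\delta$ for every unit vector $\lambda\in\mathcal L$, and
$$\dim\mathcal L\ge\frac m{h+1}-hV\ge\frac m{(h+1)^2}.$$

In both cases, Proposition 4.5 applies. □

**Proposition 4.8.** *Consider a fixed system of $R$ steps with $m$ switches in total, in which each step has a control point that occurs in no other step. The probability that the data is regular and all these steps are critical is at most $N^{O(m)}\theta^{R/6}$.*

*Proof.* Let $\mathcal L$ consist of the vectors that are constant on each step, and take $u=0$. Each step has its own poses, so (2) gives $\|\tau_g^{\mathsf T}\lambda\|\lesssim\delta$ for unit $\lambda\in\mathcal L$.

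Let $v(\lambda)$ slide one private control point of each step $S$ at rate $\sum_{e\in S}\lambda_e$. Then $\lambda\cdot\tau_Xv(\lambda)=\|\lambda\|^2$. This is a probe of dimension $R$, and Proposition 4.5 applies. □

### 4.5. Smoothed complexity

We start with the high-probability bound, which needs no frozen points.

*Proof of Theorem 1.3.* Take $N=Cn/(\sigma p)$ and $\gamma=\sigma/(Nn^2)$. The data is regular with probability $1-O(1/N)$. By Proposition 4.7, the probability that it is regular and some step is critical is at most
$$\sum_{m\ge1}N^{O(m)}\theta^{m/(6(h+1)^2)},$$
which is at most $1/N$ for large $A$. Thus, with probability at least $1-p$, the data is regular and no step is critical.

The potential starts below $N^4$ and never increases. Suppose the matching changes from $\nu$ to $\nu'$ at poses $g$. Since the step is not critical, either some gain exceeds $\delta$ or $\|\nabla\phi_\nu(g)-\nabla\phi_{\nu'}(g)\|>2\delta$.

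In the first case, rematching lowers the potential by more than $\delta$. In the second, one of the two gradients has norm above $\delta$, so the update just before or just after the change lowers the potential by at least $\kappa\delta^2$. Each update is charged at most twice. The number of changes is therefore $O(N^4/(\kappa\delta^2))$. □

For the expectation, we need a much smaller failure probability. We obtain it by tolerating a few critical steps.

**Proposition 4.9.** *There is a constant $c$, independent of $A$, such that for large $A$ the following holds, with or without frozen points. The probability that the data is regular and `ICP` takes more than $N^{2A+c}/\gamma^2$ iterations is $O(\theta^3)$.*

*Proof.* Put $m_0=72(h+1)^2$. By Proposition 4.7, for large $A$, a critical step with at least $m_0$ switches exists with probability at most
$$\sum_{m\ge m_0}\theta^{m/(24(h+1)^2)}=O(\theta^3).$$
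Next consider systems of $36$ steps, each with fewer than $m_0$ switches and each with a private control point. There are $N^{O(1)}$ such systems. By Proposition 4.8, the probability that one of them consists of critical steps is at most $N^{O(1)}\theta^6\le\theta^3$.

Assume neither event occurs. The sunflower lemma [6] says that every sufficiently large family of sets of size less than $m_0$ contains $37$ sets whose pairwise intersections all coincide. At least $36$ of these sets have a private element. The critical steps therefore have only $O(1)$ distinct sets of control points, and involve $O(1)$ control points in total.

No matching recurs, so at most $n^{O(1)}$ consecutive iterations can perform critical steps. By Lemma 4.2, the number of other iterations is $\lesssim1/\delta^2$. Multiplying the two bounds gives the result. □

*Proof of Theorem 1.2.* Let $T$ be the number of iterations, and choose $A>c$. For $\gamma=\frac12,\frac14,\dots$, let $\mathcal E_\gamma$ be the event $\gamma\le\mu<2\gamma$. Let $\mathcal E_1$ be the event $\mu\ge1$. Put $p_\gamma=n^2(2\gamma/\sigma)^d$, so that $\Pr[\mathcal E_\gamma]\le p_\gamma$.

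For $\gamma<1$, take a union bound over the pair of targets at distance less than $2\gamma$. Condition on that pair and apply Proposition 4.9 with the pair frozen. The event that the pair is this close and some point has norm above $N$ contributes at most $p_\gamma ne^{-N}$. For $\gamma=1$, no conditioning is needed. Hence, for every $N\ge Cn/\sigma$,
$$\Pr\big[\mathcal E_\gamma\text{ and }T>N^{2A+c}/\gamma^2\big]=O\big(p_\gamma N^{-3A}\big).$$
Summing over geometrically increasing values of $N$ gives
$$\mathbb E[T\,\mathbf 1_{\mathcal E_\gamma}]\le(n/\sigma)^{O(1)}\gamma^{d-2}\le(n/\sigma)^{O(1)},$$
where we used $d\ge2$.

There are $O(n\log n)$ scales with $\gamma\ge n^{-n}$. The remaining scales have total probability at most $n^2(2n^{-n}/\sigma)^d$. Since $T\le n^n$, they also contribute only $(n/\sigma)^{O(1)}$. □

## 5. An extension to reused points

We now let $\Gamma$ be the translations. Every point is a target and is matched into at most $\Delta$ other scans, so a step may contain several switches of the same point, with different target scans. Lemma 4.2 and its proof still apply. Sliding is no longer available, but the gradient is now linear in the data, which permits a direct argument.

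*Proof of Theorem 1.4.* Choose $N$ and $\gamma$ as in the proof of Theorem 1.3, and let constants depend on $\Delta$ as well. Put $K'=18d\Delta$ and $K=4d\Delta K'$.

With probability $1-O(1/N)$, the data is regular and has the following property: every signed sum of at most $2K$ data points has norm above $\delta$, unless it cancels formally. This follows from a union bound, since a sum that does not cancel is Gaussian with standard deviation at least $\sigma$.

Suppose an iteration after the first performs a critical step with $m$ switches. By (1), the gradient with respect to the translation of scan $i$ is
$$\sum_{e\text{ with source }i}f_e-\sum_{e\text{ with target }i}f_e. \tag{4}$$

Each gain was nonpositive at the previous poses and is positive at the current ones. If $z_i$ is the latest displacement of scan $i$, it follows that $(z_i-z_j)\cdot f_e>0$ for every switch from source $i$ to target $j$. For fixed $i$ and $j$, the arcs $b\to b'$ of these switches therefore form an acyclic graph, and their differences cannot cancel formally.

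Consequently, (4) does not cancel for any source scan. Every source scan thus meets more than $K$ switches, and there are at most $2m/K$ source scans.

Call a target scan *light* if it is not a source scan and meets at most $K'$ switches. For a light scan, (4) must cancel formally, so its arcs contain a directed cycle.

In both cases below, we round the witnessing translations of some scans to a grid of spacing $\delta$. There are $\lesssim\delta^{-d}$ choices for each rounded scan.

**Case 1: at least $m/K'$ scans are light.** Round the translations $t_i$ of the source scans to $\hat t_i$. Choose a cycle in each light scan and add the gains around it. The translation of that scan cancels, as do the squared norms of its targets. We obtain
$$\Big|\sum_{e\in\text{cycle}}(a_e+\hat t_{i(e)})\cdot f_e\Big|\lesssim\delta .$$

The control points in one cycle are distinct, and none belongs to a light scan. Reveal the light scans first, and then the remaining points in a fixed order. Each cycle confines its last control point to a slab of width $\lesssim\delta$. A point is last for at most $\Delta$ cycles. For a fixed step, the probability summed over all roundings is therefore at most
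$$N^{O(m)}\delta^{\,m/(\Delta K')-2dm/K}=N^{O(m)}\delta^{\,m/(2\Delta K')}.$$

**Case 2: fewer than $m/K'$ scans are light.** The step then involves at most $2m/K+2m/K'\le3m/K'$ scans, and we round all of their translations.

By averaging, some order of the points puts $a$ after both $b$ and $b'$ for at least $m/3$ switches. Reveal the points in this order. At least $m/(3\Delta)$ distinct points are confined to slabs of width $\lesssim\delta$. The probability is at most
$$N^{O(m)}\delta^{\,m/(3\Delta)-3dm/K'}=N^{O(m)}\delta^{\,m/(6\Delta)}.$$

There are $N^{O(m)}$ steps with $m$ switches. For large $A$, the sum of these bounds over all steps is $O(1/N)$. Thus, with probability at least $1-p$, no iteration after the first performs a critical step, and Lemma 4.2 completes the proof. □

## 6. Discussion and open problems

In fixed dimension, multi-view `ICP` can take superpolynomially many iterations, yet its smoothed complexity is polynomial for any number of rigid scans with separate control points. Our exponents are large and depend on $d$. The bounds concern convergence only and say nothing about the quality of the final alignment.

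The main open case is rigid registration with reused points. There, critical steps can exist for an open set of inputs, so some further idea is needed.

- Suppose points serve as both controls and targets. Place two scans $\{x,x'\}$ and $\{y,y'\}$ as perpendicular segments with a common midpoint. The switches $(x,y,y')$, $(x',y',y)$, $(y,x',x)$ and $(y',x,x')$ all have zero gain, and their total gain vanishes identically in the poses.
- Suppose a control point may be matched into three scans. Place two control points from different scans at one location. Pose three two-point scans so that their bisectors pass through this location and their difference vectors sum to zero. Switching the two control points in opposite directions gives a critical step.

These examples do not show that the algorithm is slow, since it may never perform such steps. Section 5 shows how the direction of the preceding motion can help rule steps out.

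It would also be valuable to handle distance thresholds for rejecting outliers, and the point-to-plane cost. Proposition 4.5 uses only the bounded degree of the equations and the existence of probes, so it may apply to other alternating methods whose updates have no closed form. Finally, we do not know whether $2^{\Omega(n)}$ iterations are possible in fixed dimension.
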